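# Contrastive Learning Suffices for PAC Reinforcement Learning in Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial guarantees for learning Predictive State Representations (PSRs) with function approximation fit a generative model of whole trajectories, chosen from a class of valid PSRs. We show that binary classification is enough. Our algorithm calls a black-box learner that tells whether a short future came from the same episode as a given history. The classifier may have any form, and the distribution of the observations is never estimated. For every regular PSR, polynomially many calls at inverse-polynomial accuracy yield a policy that competes with the globally optimal one.

No planning oracle is used. The remaining computation takes time $|\mathcal A|^{O(L)}\cdot\mathrm{poly}$, where $L\le H$ is the memory length of the system, and depends on the observation space only through $\log|\mathcal O|$. This time is polynomial for low-rank MDPs, for $m$-step decodable POMDPs with fixed $m$, and for PSRs with one-step tests when the number of actions and the regularity constant are fixed. As a statistical consequence, revealing POMDPs with rich observations are learnable from a class of soft decoders, with no model of the emission densities.

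## 1 Introduction

Predictive State Representations (Littman et al., 2001) describe a partially observable system through the predictions it makes about the future. Zhan et al. (2022) proved that regular PSRs of low rank are PAC learnable with function approximation. Chen et al. (2022) and Liu et al. (2022) weakened the regularity condition and sharpened the rates. These results cover both revealing and decodable POMDPs.

They ask a great deal of the function class. It must contain the true law of the observations, including details that say nothing about the dynamics. Its members must be valid, well-conditioned PSRs. The algorithm must also optimize jointly over policies and over a confidence set of such models.

A common practical alternative is to train a network to distinguish true futures from futures taken from other episodes (van den Oord et al., 2018; Guo et al., 2018). This is known to support exploration in block MDPs (Misra et al., 2020). Partial observability creates a new obstacle. A classifier is reliable only on the histories it was trained on, and the optimal policy may follow one of exponentially many action sequences that the data never contain. A fitted PSR extrapolates to such sequences through its operators, but a black-box classifier has no operators. We ask:

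> *Can a globally near-optimal policy in a PSR be learned from binary classification alone?*

| | Systems | Access to rich observations | Episodes | Other computation |
|---|---|---|---|---|
| Misra et al. (2020) | block MDPs | classification | polynomial | polynomial |
| Golowich et al. (2022b) | observable POMDPs | none (tabular) | quasi-polynomial | quasi-polynomial |
| Uehara et al. (2022) | revealing POMDPs | value link functions | quasi-polynomial | optimistic search |
| Zhan et al., Chen et al., Liu et al. (2022) | PSRs | likelihood over valid PSRs | polynomial | optimistic search |
| Huang et al. (2023) | PSRs | likelihood over valid PSRs | polynomial | planning oracle |
| This work | PSRs | classification | polynomial | $\lvert\mathcal A\rvert^{O(L)}\cdot\mathrm{poly}$ |

*Table 1: Guarantees against the globally optimal policy.*

**Contributions.**

1. We answer the question affirmatively for all low-rank PSRs with known, stable tests. This includes the regular PSRs of Zhan et al. (2022).

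   **Theorem (informal).** *An $\epsilon$-optimal policy can be learned from polynomially many classification problems, each solved to inverse-polynomial accuracy, and polynomially many further episodes. If the system forgets its past within $L$ steps, the remaining computation takes time $|\mathcal A|^{O(L)}\cdot\mathrm{poly}$.*

2. We show that a class of observation encoders implements the classifier statistically. This gives polynomial sample complexity in settings where the log bracket number of the corresponding model class grows linearly with $|\mathcal O|$.

3. We bound $L$ for standard models. In particular, PSRs with one-step tests forget exponentially fast, with no latent state assumed.

To our knowledge, this is the first polynomial guarantee against the globally optimal policy in general regular PSRs with rich observations that does not model the observation density.

**Notations.** We write $A=|\mathcal A|\ge2$ and $x_+=\max\{x,0\}$. The symbol $\mathrm{poly}$ denotes a polynomial of absolute degree in $d,\Lambda,A,H,1/\epsilon,\log|\mathcal O|$ and $\log(1/\delta)$, where the rank $d$ and the stability constant $\Lambda$ are defined below. Evaluating a trained classifier counts as one operation.

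**Organization.** Section 2 gives the setting, Section 3 the algorithm and Section 4 the main theorems. Sections 5 and 6 prove them, and Section 7 treats examples. The appendices contain the remaining proofs.

### 1.1 Related Work

**Learning PSRs and POMDPs.** Huang et al. (2023) replace optimism over a confidence set by a bonus, which is computed from the operators of a fitted PSR. Uehara et al. (2022) avoid likelihoods, but in PSRs they compete only with short-memory policies. Efroni et al. (2022) use value function classes in decodable POMDPs. Guo et al. (2023) combine finite windows with maximum likelihood over explicit low-rank factorizations. For tabular observable POMDPs, Golowich et al. (2022a,b) prove belief contraction and obtain quasi-polynomial algorithms; see also Dobson et al. (2026) on planning. We borrow from Golowich et al. the idea of restarting a filter from an exploratory distribution.

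**Supervised oracles for exploration.** Estimating density ratios by classification is classical (Gutmann and Hyvärinen, 2010). Zhang et al. (2022) and Qiu et al. (2022) use it in low-rank MDPs, with classifiers that expose a bilinear factorization. Rohatgi and Foster (2025) show that regression on pairs of observations is a minimal oracle for exploring block MDPs. They also give cryptographic evidence against an analogous regression oracle for low-rank MDPs. Our oracle fits a different target.

**Techniques that we build on.** Kakade et al. (2023) and Liu and Moitra (2025) learn uncontrolled low-rank sequence models from conditional queries, and the latter sketch futures by sampling. Golowich, Liu and Shetty (2025) learn low logit rank models from logit queries. To stop errors from compounding, they solve one linear program along the whole prefix. Our extrapolation step adapts that idea to probabilities, control and rich observations, without queries.

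The exploration loop follows Kearns and Singh (2002), with an elliptical potential as in Agarwal et al. (2020). The planner combines nested multilevel Monte Carlo (Giles, 2008; Beck et al., 2023; Syed and Wang, 2023) with random meshes (Rust, 1997; Broadie and Glasserman, 2004).

## 2 Preliminaries

### 2.1 Predictive State Representations

An episode has $H$ steps. At step $h$ the agent sees $o_h\in\mathcal O$, chooses $a_h\in\mathcal A$ and earns a known reward $r_h(o_h,a_h)\in[0,1]$. The set $\mathcal O$ is finite but may be exponentially large. Policies may depend on the whole history. We write $V^\pi$ for the expected total reward and $V^*=\max_\pi V^\pi$.

A *step-$h$ history* is $\tau=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and $\tau_{<l}$ is its step-$l$ prefix. For a continuation $w=(o_h,a_h,o_{h+1},\dots)$, let $\mathbb P(w\mid\tau)$ be the probability of its observations when its actions are forced. Let $\pi(w)$ be the product of the probabilities that $\pi$ gives to those actions. Thus $\mathbb P^\pi(\tau)=\pi(\tau)\mathbb P(\tau)$. A history is *reachable* if $\mathbb P(\tau)>0$. Sums over $w$ run over continuations of one fixed length.

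**Rank and core histories.** The system is a PSR of rank at most $d$ if, for each $h$, the functions $\mathbb P(\cdot\mid\tau)$ of reachable step-$h$ histories span a space of dimension $d_h\le d$. Choose among them a basis of maximal volume, and call the corresponding histories the core histories.

By Cramer's rule, the coordinates $q(\tau)$ of a reachable history lie in $[-1,1]^{d_h}$. They sum to one. We call $q(\tau)$ the *state*, and define $\mathbb P(w\mid x)$ for all $x\in\mathbb R^{d_h}$ by linearity. For every policy,
$$\sum_w\pi(w)\,|\mathbb P(w\mid x)|\le\|x\|_1. \tag{1}$$
There are linear maps $M_h(o,a)$ with $\mathbb P(w\mid M_h(o,a)x)=\mathbb P(o,a,w\mid x)$. They satisfy $M_h(o,a)q(\tau)=\mathbb P(o\mid\tau)\,q(\tau,o,a)$, where the right side is zero if $\mathbb P(o\mid\tau)=0$.

**Tests.** The *step-$h$ test* is a known, efficiently executable and possibly randomized procedure. It observes $o_h$, may then act and observe for further steps, and never consults the earlier history. Its outcome $u$ records everything it saw and did. We write $\mathbb P(u\mid\tau)$ for the law of the outcome and put
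$$\|x\|_{(h)}=\sum_u|\mathbb P(u\mid x)|.$$
As in (1), we have $\|x\|_{(h)}\le\|x\|_1$ and $\sum_o\|M_h(o,a)x\|_{(h+1)}\le\|x\|_1$.

**Restarts.** Fix a policy $\mu$, a step $h$ and a length $L$ with $h+L\le H$. The corresponding *restart* is a system that one episode of the original can simulate. It opens with a blank observation and an action that selects a mode.

- In mode 1, $\mu$ runs unseen and the agent takes over at step $h$.
- In mode 2, $\mu$ runs unseen and the agent takes over at step $h+L$. The agent first sees $L$ blanks, during which its actions are ignored.

The tests of a restart are the original tests, except that they stop if their first observation is blank.

### 2.2 Function Approximation

A *contrastive problem* is specified by a policy $\pi$, a step $h$, and a choice of $y$ as either $o_h$ or the test outcome $u$. Running $\pi$ up to step $h$ and then the test produces a pair $(\tau,y)$. With probability $1/2$ this pair is labelled $1$. Otherwise $y$ is replaced by its value in an independent episode, and the pair is labelled $0$. Let $f^*(\tau,y)$ be the conditional mean of the label.

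**Definition 1 (Classification oracle).** Given $n_{\rm cls}(\varepsilon,\delta)$ examples from a contrastive problem, the oracle returns a function $f$ with values in $[0,1]$. With probability $1-\delta$, it satisfies $\mathbb E|f-f^*|\le\varepsilon$ on a fresh example.

The oracle may also inspect the policy and the episodes behind the examples. We assume nothing about the form of $f$ or about its values off the training distribution.

Our algorithm outputs the following kind of object.

**Definition 2 (Ratio model).** A ratio model on $\ell$ steps consists of distributions $b_1,\dots,b_\ell$ on $\mathcal O$ and a computable weight $k(\tau,o)\in[1/K,K]$. At step $h$ it predicts $\widehat{\mathbb P}(o\mid\tau)\propto b_h(o)k(\tau,o)$. The $b_h$ are unknown, but each can be sampled by playing one episode.

## 3 Algorithm: EGRET

EGRET (Exploration Guided by Ratio EsTimation) learns a ratio model of the first $\ell\le H$ steps. It expresses the state of a new history as a signed average of sampled histories, which we call anchors. The classifiers are evaluated only on anchors and on their one-step extensions.

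**Algorithm 1 (EGRET).** The parameters $T,B,R,N,\eta$ are set in Section 5. Let $\pi^0$ be the uniform policy. For $t=1,\dots,T$, let $\mu$ be the uniform mixture of $\pi^0,\dots,\pi^{t-1}$ and do the following.

1. **Classification.** For each $h\le\ell$, let $\mathcal D_h$ be the law of the step-$h$ history under $\mu$, with its last action (if any) redrawn uniformly with probability $1/2$. Let $b_h$ and $p_h$ be the resulting laws of $o_h$ and $u$. Solve both contrastive problems. Apply the map $f\mapsto\min\{R,f/(1-f)\}$ to obtain ratio estimates $\kappa_h(\tau,o)$ and $\rho_h(\tau,u)$.

2. **Sampling.** Independently draw $N$ step-$h$ anchors $\sigma_h^i$ from $\mu$ and $N$ outcomes $u_h^j$ from $p_h$. Let $\psi_h(\tau)$ be the vector $(\rho_h(\tau,u_h^j)/N)_{j\le N}$, rescaled to have $\ell_1$ norm one if its norm is larger.

3. **Extrapolation.** For $c,c'\in\mathbb R^N$ write $m(c)=\frac1N\sum_ic_i$ and
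$$\mathrm{Res}_l(c,c',o,a)=\Big\|\frac1N\sum_ic_i\,\kappa_l(\sigma_l^i,o)\,\psi_{l+1}(\sigma_l^i,o,a)-\frac1N\sum_ic'_i\,\psi_{l+1}(\sigma_{l+1}^i)\Big\|_1 .$$
Call a step-$h$ history $\tau$ *feasible* if there are $c_1,\dots,c_h\in\mathbb R^N$ with
$$\begin{aligned}&m(c_1)=1,\qquad m(c_h)>0,\qquad \|c_l\|_\infty\le B\,m(c_l)\quad(l\le h),\\ &m(c_{l+1})\le B\,m(c_l),\qquad \mathrm{Res}_l(c_l,c_{l+1},o_l,a_l)\le\eta\,m(c_l)\quad(l<h).\end{aligned}\tag{2}$$
Maximizing $m(c_h)$ decides this by a linear program of polynomial size. For feasible $\tau$, take the solution returned by a fixed deterministic solver and set
$$k(\tau,o)=\eta+\Big(\frac1{N\,m(c_h)}\sum_ic_{h,i}\,\kappa_h(\sigma_h^i,o)\Big)_+ .$$
For infeasible $\tau$ set $k(\tau,o)=1$. Together with the $b_h$, this defines a ratio model $\widehat{\mathbb P}$.

4. **Exploration.** Run the planner of Lemma 6 in $\widehat{\mathbb P}$, with accuracy $\epsilon/20$, to maximize the probability of meeting an infeasible history. If the estimated maximum is at most $\epsilon/4$, return $\widehat{\mathbb P}$. Otherwise let $\pi^t$ be the planner's policy.

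**Comparison with Zhan et al. (2022).** Their algorithm collects similar data: a roll-in, one random action and a test. It then searches a confidence set of PSRs. EGRET has no confidence set and never estimates the operators $M_h(o,a)$.

## 4 Main Result

We require the tests to reveal every difference that matters for the future.

**Assumption 1 (Stability).** The system has rank at most $d$. For some $\Lambda\ge1$, every step $h$, every $x\in\mathbb R^{d_h}$ and every policy $\pi$ satisfy
$$\sum_w\pi(w)|\mathbb P(w\mid x)|\le\Lambda\|x\|_{(h)}.$$
The bounds $d$ and $\Lambda$ are known.

This is a form of the B-stability of Chen et al. (2022), imposed only on the span of the states. The $\alpha$-regularity of Zhan et al. (2022) implies it with $\Lambda=|\mathcal U_A|/\alpha$, where $|\mathcal U_A|$ is the number of core action sequences (Appendix C).

**Theorem 1.** *Suppose Assumption 1 holds and the system has a classification oracle. Let $\epsilon,\delta\in(0,1)$. With probability $1-\delta$, EGRET returns a ratio model with $K\le\mathrm{poly}$ such that, on the first $\ell$ steps,*
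$$\max_\pi\|\widehat{\mathbb P}^\pi-\mathbb P^\pi\|_1\le\epsilon .$$
*It makes $\mathrm{poly}$ oracle calls and plays $\mathrm{poly}\cdot n_{\rm cls}(1/\mathrm{poly},\delta/\mathrm{poly})$ episodes. Outside the oracle, it spends time $A^{O(\ell)}\cdot\mathrm{poly}$ per episode.*

The horizon can be removed from the exponent when the system forgets its past. For a convex combination $x$ of states, write $\mathbb P(w'\mid x,w)=\mathbb P(w,w'\mid x)/\mathbb P(w\mid x)$.

**Definition 3 (Memory length).** The system has *$(L,\zeta)$-memory* if, for every $h\le H-L$, all convex combinations $x,x'$ of step-$h$ states and every $\pi$,
$$\sum_{w,w'}\pi(w,w')\min\{\mathbb P(w\mid x),\mathbb P(w\mid x')\}\,\big|\mathbb P(w'\mid x,w)-\mathbb P(w'\mid x',w)\big|\le\zeta .$$
Here $w$ covers $L$ steps, and $w'$ covers the next $L$ steps or the rest of the episode, whichever is shorter.

Every system has $(H,0)$-memory, so the next theorem applies to every system satisfying Assumption 1.

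**Theorem 2.** *Suppose Assumption 1 holds and the system and its restarts have a classification oracle. There is $\zeta=1/\mathrm{poly}(d,H,1/\epsilon)$ with the following property. Given $L$ such that the system has $(L,\zeta)$-memory, an algorithm returns a policy $\hat\pi$ with*
$$V^{\hat\pi}\ge V^*-\epsilon$$
*with probability $1-\delta$. It makes $\mathrm{poly}$ oracle calls and plays $\mathrm{poly}\cdot n_{\rm cls}(1/\mathrm{poly},\delta/\mathrm{poly})$ episodes, whatever the value of $L$. Outside the oracle, both the algorithm and $\hat\pi$ spend time $A^{O(L)}\cdot\mathrm{poly}$ per episode.*

**Proof techniques.** Updating an estimated state one step at a time can multiply its error by a polynomial factor at every step. The program (2) instead chooses all the states along a path together. The true states give a solution whenever they are covered by past data. Conversely, every solution nearly obeys the true linear dynamics.

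The residual at step $l$ may now depend on later observations, so the usual telescoping bound does not apply. We show that in rank $d$ this dependence costs only a factor $d$.

## 5 Proof of Theorem 1

Set
$$B=4T,\quad\eta=\frac{\epsilon}{400ABd\Lambda\ell^2},\quad\xi=\frac{\epsilon\eta}{600AB^3\ell},\quad R=\frac{2d}\xi,\quad\lambda=\frac{\xi^2}{64d^3}.$$
Let $T$ be the least positive integer with $T\epsilon/20>2d\ell\log(1+(T+1)/\lambda)$. Since $1/\lambda$ is polynomial in $T$ and the other parameters, $T\le\mathrm{poly}$. The oracle is called with accuracy $\xi/(4(1+R)^2)$.

Each concentration claim below is Hoeffding's inequality for polynomially bounded variables, with a union bound over at most $\exp(\mathrm{poly})$ events. For a large enough polynomial $N$, these claims and the guarantees of the oracle and planner hold in all rounds with probability $1-\delta$. We work on that event.

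The proof has five steps. We define coverage, turn the classifiers into norm estimates, show that feasible histories are predicted well, show that covered histories are feasible, and bound the number of rounds.

### 5.1 Step 1: Measure Coverage

Fix a step $h$ and write $q$ for the state of the step-$h$ history. For any $\lambda>0$ and any sequence of policies, put
$$\Sigma_0=\lambda I,\qquad\Sigma_{s+1}=\Sigma_s+\mathbb E^{\pi^s}\Big[\frac{qq^\top}{\max\{1,q^\top\Sigma_s^{-1}q\}}\Big].$$
Call a reachable history $\tau$ *$t$-covered* if $q(\tau)^\top\Sigma_t^{-1}q(\tau)\le1$. These matrices are used only in the analysis.

**Lemma 1.** *(a) We have*
$$\sum_{t=0}^T\mathbb P^{\pi^t}(\text{the step-$h$ history is not $t$-covered})\le2d\log(1+(T+1)/\lambda).$$

*(b) Let $s$ be uniform on $\{0,\dots,t-1\}$, let $\sigma$ be the step-$h$ history under $\pi^s$, and put $\bar x=\mathbb E\,q(\sigma)$. There is a vector $z=z(s,\sigma)$ with $\|z\|_2\le1$ such that every $t$-covered $\tau$ admits $v$ with $\|v\|_2\le1$ and*
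$$\big\|q(\tau)-t\,\mathbb E[q(\sigma)z^\top]v\big\|_1\le\sqrt{d\lambda}.$$
*Consequently, for every $\pi$,*
$$\sum_w\pi(w)\big(\mathbb P(w\mid\tau)-t\,\mathbb P(w\mid\bar x)\big)_+\le\sqrt{d\lambda}.\tag{3}$$

*Proof.* (a) The trace of $\Sigma_t^{-1}(\Sigma_{t+1}-\Sigma_t)$ equals $\mathbb E^{\pi^t}\min\{1,q^\top\Sigma_t^{-1}q\}$. It is at most one and at least the probability of not being covered. For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$, so $\log\det\Sigma_t$ grows by at least half that probability. Since $\|q\|_2^2\le d_h$, its total growth is at most $d\log(1+(T+1)/\lambda)$.

(b) Take
$$z=\frac{\Sigma_t^{-1/2}q(\sigma)}{\max\{1,q(\sigma)^\top\Sigma_s^{-1}q(\sigma)\}},\qquad v=\Sigma_t^{-1/2}q(\tau).$$
Since $\Sigma_t\succeq\Sigma_s$, we have $\|z\|_2\le1$. Also $t\,\mathbb E[q(\sigma)z^\top]v=q(\tau)-\lambda\Sigma_t^{-1}q(\tau)$, and the last term has Euclidean norm at most $\sqrt\lambda$. Finally, (3) follows from $|z^\top v|\le1$ and (1). ∎

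### 5.2 Step 2: Turn Classifiers into Norms

From now on fix a round $t$.

**Lemma 2.** *We have $\mathbb E_{\tau\sim\mathcal D_h}\sum_u|p_h(u)\rho_h(\tau,u)-\mathbb P(u\mid\tau)|\le\xi$. The same holds with $(o,b_h,\kappa_h)$ in place of $(u,p_h,\rho_h)$.*

*Proof.* Let $F(u)$ be the sum of the probabilities of $u$ under the core histories. Then $\mathbb P(u\mid\tau)\le F(u)$ and $\sum_uF(u)\le d$. Hence the set
$$\mathcal U=\{u:p_h(u)>0,\ F(u)\le R\,p_h(u)\}$$
satisfies $p_h(\mathcal U^c)\le d/R=\xi/2$.

The true ratio $\mathbb P(u\mid\tau)/p_h(u)$ equals $f^*/(1-f^*)$ and is at most $R$ on $\mathcal U$. Clipping it at $R$ therefore costs at most $\xi/2$.

The map $f\mapsto\min\{R,f/(1-f)\}$ is $(1+R)^2$-Lipschitz, and $\mathcal D_h\otimes p_h$ is at most twice the law of an example. So the oracle's error contributes at most $\xi/2$. The proof for $o$ is identical. ∎

**Lemma 3.** *There is a polynomially bounded function $e_h\ge0$ with $\mathbb E_{\mathcal D_h}e_h\le8\xi$ such that, for all reachable step-$h$ histories $\tau^i$ and all reals $\beta_i$,*
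$$\Big|\,\big\|\textstyle\sum_i\beta_i\psi_h(\tau^i)\big\|_1-\big\|\sum_i\beta_iq(\tau^i)\big\|_{(h)}\Big|\le\sum_i|\beta_i|\,e_h(\tau^i).$$

*Proof.* Put $\rho^\circ(x,u)=\mathbb P(u\mid x)/p_h(u)$ on $\mathcal U$, and zero elsewhere. This is linear in $x$ and bounded in absolute value by $R\|x\|_\infty$. Hoeffding's inequality on a net of the cube gives, for all $x$,
$$\Big|\frac1N\sum_j|\rho^\circ(x,u_h^j)|-\sum_{u\in\mathcal U}|\mathbb P(u\mid x)|\Big|\le\xi\|x\|_\infty .$$
Apply this to $x=\sum_i\beta_iq(\tau^i)$, for which $\|x\|_\infty\le\sum_i|\beta_i|$. The claimed inequality follows for the vectors before rescaling, with error function
$$e^\circ(\tau)=\xi+\mathbb P(\mathcal U^c\mid\tau)+\frac1N\sum_j|\rho_h(\tau,u_h^j)-\rho^\circ(q(\tau),u_h^j)|.$$
Under $\mathcal D_h$ the second term has mean at most $\xi/2$. By Lemma 2 and Hoeffding's inequality over the $u_h^j$, the third has mean at most $3\xi/2+\xi$. Thus $\mathbb E_{\mathcal D_h}e^\circ\le4\xi$.

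For a single history, the inequality bounds the norm before rescaling by $1+e^\circ(\tau)$. Rescaling therefore moves the vector by at most $e^\circ(\tau)$. Take $e_h=2e^\circ$. ∎

Write $X_l(c)=\frac1N\sum_ic_i\,q(\sigma_l^i)$. The coordinates of $X_l(c)$ sum to $m(c)$. Define
$$\gamma_l(o,a)=\frac1N\sum_i\Big(|b_l(o)\kappa_l(\sigma_l^i,o)-\mathbb P(o\mid\sigma_l^i)|+\mathbb P(o\mid\sigma_l^i)\,e_{l+1}(\sigma_l^i,o,a)\Big).$$
The law of an anchor is at most $2\mathcal D_l$. The law of an anchor extended by a true observation and a uniform action is at most $2\mathcal D_{l+1}$. Lemmas 2 and 3 and Hoeffding's inequality over the anchors give
$$\frac1N\sum_{i,o}|b_l(o)\kappa_l(\sigma_l^i,o)-\mathbb P(o\mid\sigma_l^i)|\le3\xi,\qquad\frac1N\sum_ie_l(\sigma_l^i)\le20\xi,\qquad\sum_{o,a}\gamma_l(o,a)\le20A\xi.\tag{4}$$

Now multiply $\mathrm{Res}_l$ by $b_l(o)$. Replace each $b_l(o)\kappa_l(\sigma_l^i,o)$ by $\mathbb P(o\mid\sigma_l^i)$, using $\|\psi_{l+1}\|_1\le1$. Only reachable histories remain, so Lemma 3 applies. For all $c,c',o,a$ we obtain
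$$\Big|\,b_l(o)\mathrm{Res}_l(c,c',o,a)-\|M_l(o,a)X_l(c)-b_l(o)X_{l+1}(c')\|_{(l+1)}\Big|\le\|c\|_\infty\gamma_l(o,a)+20\xi\,b_l(o)\|c'\|_\infty.\tag{5}$$

### 5.3 Step 3: Feasible Histories Are Predicted Well

The next lemma holds for every policy, however far it is from the data.

**Lemma 4.** *For every $\pi$ and $h\le\ell$, the step-$h$ history $\tau$ satisfies*
$$\mathbb E^\pi\big[\mathbf 1\{\tau\text{ feasible}\}\,\|\widehat{\mathbb P}(o_h=\cdot\mid\tau)-\mathbb P(o_h=\cdot\mid\tau)\|_1\big]\le\frac{\epsilon}{20\ell}.$$

*Proof.* Take any solution of (2) for a history $\tau$, reachable or not. Put
$$Y_l=X_l(c_l)\prod_{j<l}b_j(o_j),\qquad y_l=m(c_l)\prod_{j<l}b_j(o_j),\qquad\Delta_l=Y_{l+1}-M_l(o_l,a_l)Y_l .$$
Then $Y_1$ is the initial state. By (2) and (5),
$$\|\Delta_l\|_{(l+1)}\le y_l\,\theta_l(o_l,a_l),\qquad\text{where }\theta_l(o,a)=(\eta+20B^2\xi)b_l(o)+B\gamma_l(o,a).$$
By (4) and $40B^2\xi\le\eta$, we have $\sum_{o,a}\theta_l(o,a)\le2A\eta$.

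Let $w_l=(o_{l+1},\dots,a_{h-1})$. Telescoping through the true operators gives
$$\mathbb P(o\mid Y_h)-\mathbb P(\tau,o)=\sum_{l<h}\mathbb P(w_l,o\mid\Delta_l).$$
Both $\Delta_l$ and $y_l$ may depend on $w_l$. We remove these dependences in turn.

First, $\|\cdot\|_{(l+1)}$ is a norm by Assumption 1. Auerbach's lemma gives a basis $v_1,v_2,\dots$ of unit vectors in which each coordinate of any $x$ is at most $\|x\|_{(l+1)}$ in absolute value. Put $\Omega_l(w)=\sum_j\sum_o|\mathbb P(w,o\mid v_j)|$. For all $x$ and all policies $\pi$,
$$\sum_o|\mathbb P(w,o\mid x)|\le\|x\|_{(l+1)}\,\Omega_l(w),\qquad\sum_w\pi(w)\Omega_l(w)\le d\Lambda .$$

Second, for a step-$l$ history $\tau'$, let $\bar y(\tau')$ be the supremum of $y_l$ over its solutions, or zero if it has none. In any solution all $m(c_l)$ are positive, so a solution for $\tau$ restricts to one for $\tau_{<l}$. Hence $y_l\le\bar y(\tau_{<l})$, and
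$$\sum_o|\mathbb P(o\mid Y_h)-\mathbb P(\tau,o)|\le E(\tau):=\sum_{l<h}\bar y(\tau_{<l})\,\theta_l(o_l,a_l)\,\Omega_l(w_l).\tag{6}$$
Since $\sum_o\mathbb P(o\mid Y_h)=y_h$, we also have $|y_h-\mathbb P(\tau)|\le E(\tau)$.

Let $Z_h=\max_\pi\sum_\tau\pi(\tau)\bar y(\tau)$, where the sum is over step-$h$ histories. Sum (6) over $w_l$, then over $(o_l,a_l)$, then over $\tau_{<l}$. This gives
$$\sum_\tau\pi(\tau)E(\tau)\le2A\eta d\Lambda\sum_{l<h}Z_l,\qquad Z_h\le1+2A\eta d\Lambda\sum_{l<h}Z_l .$$
As $4A\eta d\Lambda\ell\le1$, induction gives $Z_h\le2$. Therefore $\sum_\tau\pi(\tau)E(\tau)\le4A\eta d\Lambda\ell$.

Finally put $\hat x=X_h(c_h)/m(c_h)$. Then $Y_h=y_h\hat x$ and $\sum_o|\mathbb P(o\mid\hat x)|\le B$. For reachable feasible $\tau$, it follows that
$$\mathbb P(\tau)\sum_o|\mathbb P(o\mid\hat x)-\mathbb P(o\mid\tau)|\le(B+1)E(\tau).$$
Replacing $\mathbb P(o\mid\hat x)$ by $b_h(o)k(\tau,o)$ increases the sum over $o$ by at most $3B\xi+\eta$. This uses (4), and the fact that taking a positive part cannot increase the distance to a probability vector. Normalizing at most doubles the distance. The expectation in the lemma is thus at most
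$$2\big(4(B+1)A\eta d\Lambda\ell+3B\xi+\eta\big)\le20ABd\Lambda\ell\eta=\frac\epsilon{20\ell}.\qquad∎$$

### 5.4 Step 4: Covered Histories Are Feasible

**Lemma 5.** *For every $\pi$, the true probability of meeting an infeasible history by step $\ell$ is at most*
$$\frac\epsilon{20}+\sum_{h\le\ell}\mathbb P^\pi(\text{the step-$h$ history is not $t$-covered}).$$

*Proof.* Let $\tau$ be a $t$-covered step-$l$ history. Take $z$ and $v$ from Lemma 1(b), and put $c_i=t\,z_i^\top v$, where $z_i$ is the value of $z$ at the $i$-th anchor. Then $\|c\|_\infty\le T$.

The entries of $q(\sigma)z^\top$ are bounded by one, so its empirical mean concentrates. Since $\sqrt{d\lambda}=\xi/(8d)$, we get $\|X_l(c)-q(\tau)\|_1\le\xi/(4d)$ for all covered $\tau$ at once. In particular $|m(c)-1|\le\xi/(4d)$. The vector $c^\tau=c/m(c)$ therefore satisfies
$$m(c^\tau)=1,\qquad\|c^\tau\|_\infty\le B,\qquad\|X_l(c^\tau)-q(\tau)\|_1\le\xi .$$

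Consider a transition of positive probability from a covered $\tau$ to a covered $\tau'=(\tau,o,a)$. Put $\omega=\mathbb P(o\mid\tau)/b_l(o)\in(0,\infty]$. Call the transition *good* if
$$\omega\le B\quad\text{and}\quad\mathrm{Res}_l(c^\tau,\omega c^{\tau'},o,a)\le\eta.$$
If all prefixes of a trajectory are covered and all its transitions are good, then $c_l=\omega_1\cdots\omega_{l-1}c^{\tau_{<l}}$ solves (2) for every prefix. It remains to bound the probability of a bad transition from a covered $\tau$.

We have $b_l(o)\ge\mathbb P(o\mid\bar x)/2$, with $\bar x$ as in Lemma 1. So $\omega>B=4T$ implies $t\,\mathbb P(o\mid\bar x)\le\mathbb P(o\mid\tau)/2$. By (3), this event has probability at most $2\sqrt{d\lambda}\le\xi$.

If $\omega\le B$, then (5) and $M_l(o,a)q(\tau)=\mathbb P(o\mid\tau)q(\tau')$ give $b_l(o)\mathrm{Res}_l\le\chi(o,a)$, where
$$\chi(o,a)=\|M_l(o,a)(X_l(c^\tau)-q(\tau))\|_{(l+1)}+\xi\,\mathbb P(o\mid\tau)+B\gamma_l(o,a)+20B^2\xi\,b_l(o).$$
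Since $B\ge4$, we have $\sum_{o,a}\chi(o,a)\le26AB^2\xi$. If the residual exceeds $\eta$, then $\mathbb P(o\mid\tau)\le Bb_l(o)\le B\chi(o,a)/\eta$.

Summing over $(o,a)$ and over the steps, the probability of a bad transition is at most $\ell(\xi+26AB^3\xi/\eta)\le\epsilon/20$. ∎

### 5.5 Step 5: Bound the Number of Rounds

We use the following planner, proved in Appendix A. Here evaluations of $k$ and $g$ count as single operations.

**Lemma 6.** *Let $\widehat{\mathbb P}$ be a ratio model on $\ell$ steps, and let $\mathcal G$ be a fixed finite set of functions from its trajectories to $[0,1]$. For $\iota\in(0,1)$, there is $p$ polynomial in $K,\ell,1/\iota$ and $\log(|\mathcal G||\mathcal O|A/\delta)$ with the following property. From $p$ samples of each $b_h$, and without evaluating any $g$, one can build a list $\Gamma$ of trajectories in time $A^{O(\ell)}p$. With probability $1-\delta$, for every $g\in\mathcal G$:*

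*(a) the value $\max_\pi\widehat{\mathbb E}^\pi g$ can be computed to within $\iota$, in time $A^{O(\ell)}p$, from the values of $g$ on $\Gamma$;*

*(b) an $\iota$-optimal policy for $g$ in $\widehat{\mathbb P}$ can be executed in time $A^{O(\ell)}p$, with no further samples.*

Write $\epsilon'=\epsilon/20$. Let $F(\pi)$ and $\widehat F(\pi)$ be the probabilities of meeting an infeasible history under $\mathbb P$ and $\widehat{\mathbb P}$. Stop both processes at the first such history. Replacing their kernels one step at a time and using Lemma 4 shows that the stopped laws are within $\epsilon'$ in $\ell_1$. Hence
$$|F(\pi)-\widehat F(\pi)|\le\epsilon',\qquad\|\mathbb P^\pi-\widehat{\mathbb P}^\pi\|_1\le\epsilon'+F(\pi)+\widehat F(\pi).$$

If EGRET stops, then $\max_\pi\widehat F(\pi)\le6\epsilon'$. The model error is then at most $14\epsilon'\le\epsilon$.

If it does not stop, then $\widehat F(\pi^t)>3\epsilon'$ and so $F(\pi^t)>2\epsilon'$. By Lemma 5, the probabilities under $\pi^t$ of not being $t$-covered sum to more than $\epsilon'$. By Lemma 1(a) and the choice of $T$, this cannot happen in all $T$ rounds.

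Each round makes $2\ell$ oracle calls and plays polynomially many other episodes. The weights lie in $[\eta,1+BR]$. The policy $\pi^t$ uses only the classifiers and samples of round $t$, so its cost does not compound over rounds. This proves Theorem 1. ∎

## 6 Proof of Theorem 2

Cut the episode into blocks of $L$ steps, the last possibly shorter, and write a trajectory as $(w_1,\dots,w_n)$. Let $C_j(w_j)$ be the sum of $(1-r_h)/H$ over block $j$. We minimize
$$J(\pi)=\mathbb E^\pi\sum_jC_j=1-V^\pi/H.$$
In this section, set $\epsilon_1=\epsilon/(5H)$ and $\lambda=\epsilon_1^2/(dH^2)$. Let $T$ be the least positive integer with $2dH\log(1+(T+1)/\lambda)\le T\epsilon_1$, and put $\zeta=\epsilon_1/(5HT)$. Calls to EGRET use their own parameters.

Start with the uniform policy $\pi^0$. In round $t=1,\dots,T$, let $\mu$ be the uniform mixture of $\pi^0,\dots,\pi^{t-1}$ and construct $\pi^t$ by Steps 1–3. The output is the uniform mixture of $\pi^1,\dots,\pi^T$.

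### 6.1 Step 1: Learn Pairs of Blocks

Let $\bar x_j$ be the mean state under $\mu$ at the start of block $j$. Put
$$Q_j(w')=\mathbb P(w'\mid\bar x_j),\qquad Q_j(w'\mid w)=\mathbb P(w'\mid\bar x_{j-1},w).$$

For $j\ge2$, consider the restart of $\mu$ at the beginning of block $j-1$. At each step after the first, its states are mixtures of original states, together with at most one waiting state. The blank observation separates the waiting state from the others. The restart therefore satisfies Assumption 1 with rank $d+1$ and the same $\Lambda$.

Run EGRET on this restart with accuracy $\zeta$, up to the end of block $j$, so that $\ell\le2L+1$. Mode 1 gives a conditional law $\widehat Q_j(w'\mid w)$. Mode 2, with fixed actions during the blanks, gives $\widehat Q_j(w')$. The expected distance between conditional laws is at most twice the distance between joint laws. So for all $\pi$,
$$\sum_{w'}\pi(w')|\widehat Q_j(w')-Q_j(w')|\le2\zeta,\qquad\sum_{w,w'}\pi(w,w')\,Q_{j-1}(w)\,|\widehat Q_j(w'\mid w)-Q_j(w'\mid w)|\le2\zeta.\tag{7}$$
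For $j=1$, run EGRET on the first block of the system itself. Use its output as both $\widehat Q_1(\cdot)$ and $\widehat Q_1(\cdot\mid w_0)$, where $w_0$ is empty.

### 6.2 Step 2: Build an Optimistic Surrogate

Define two sub-probability kernels:
$$\widetilde P_j(w_j\mid w_{j-1})=\min\{\widehat Q_j(w_j\mid w_{j-1}),\,T\widehat Q_j(w_j)\},\qquad P^\circ_j(w_j\mid w_{<j})=\min\{\mathbb P(w_j\mid w_{<j}),\,TQ_j(w_j)\}.$$
Let $\widetilde J$ and $J^\circ$ be the expected costs under these kernels. Mass that is lost in a block pays no cost in that block or later. Clearly $J^\circ\le J$. We claim that
$$|\widetilde J(\pi)-J^\circ(\pi)|\le\epsilon_1\quad\text{for all }\pi.\tag{8}$$

Replace the kernels one block at a time, keeping $P^\circ$ before the replaced block and $\widetilde P$ after it. Block 1 contributes at most $\zeta$. For $j\ge2$, the difference of the two kernels is at most
$$T|\widehat Q_j(w_j)-Q_j(w_j)|+|\widehat Q_j(w_j\mid w_{j-1})-Q_j(w_j\mid w_{j-1})|+|Q_j(w_j\mid w_{j-1})-\mathbb P(w_j\mid w_{<j})|.$$

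Fix $w_{<j-1}$. The weight of $w_{j-1}$ under $P^\circ$ is at most $T\min\{\mathbb P(w_{j-1}\mid w_{<j-1}),Q_{j-1}(w_{j-1})\}$. By (7), each of the first two terms contributes at most $2T\zeta$. By Definition 3 with $x=q(w_{<j-1})$ and $x'=\bar x_{j-1}$, the third contributes at most $T\zeta$.

The two laws of every prefix are thus within $5HT\zeta=\epsilon_1$. Since $\sum_j\max C_j\le1$, this proves (8).

### 6.3 Step 3: Plan in the Surrogate

Write $\widetilde P_j(w'\mid w)=\widehat Q_j(w')\varrho_j(w,w')$, where $\varrho_j$ is the likelihood ratio clipped at $T$. The two modes share the distributions $b_h$, so these cancel in $\varrho_j$. Only the weights $k$ and their normalizers $\mathbb E_{o\sim b_h}k(\tau,o)$ remain. Polynomially many samples estimate all the normalizers at once. For $\iota=\epsilon_1/(11H^2)$, this gives a computable $\hat\varrho_j\in[0,T]$ with $\|\hat\varrho_j-\varrho_j\|_\infty\le\iota$.

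The optimal surrogate costs lie in $[0,1]$ and satisfy $U_{n+1}=0$ and
$$U_j(w)=\min_\pi\ \mathbb E^\pi_{w'\sim\widehat Q_j}\big[\varrho_j(w,w')\,(C_j(w')+U_{j+1}(w'))\big].$$

Proceed backwards in $j$. Given $\widehat U_{j+1}$, apply Lemma 6 to $\widehat Q_j$ with fresh samples, accuracy $\iota/(2T)$, and the payoffs
$$g_w(w')=1-\frac{\hat\varrho_j(w,w')\,(C_j(w')+\widehat U_{j+1}(w'))}{2T}.$$
There is one payoff for each previous block $w$, so there are at most $(|\mathcal O|A)^L$ of them. Part (a) defines an estimate $\widehat U_j(w)$ for every $w$, which we clip to $[0,1]$. Since $\mathbb E^\pi_{\widehat Q_j}\varrho_j(w,\cdot)\le1$ for all $\pi$,
$$\|\widehat U_j-U_j\|_\infty\le\|\widehat U_{j+1}-U_{j+1}\|_\infty+3\iota .$$

The list $\Gamma_j$ does not depend on $w$. We store $\widehat U_{j+1}$ on $\Gamma_j$, after which any value $\widehat U_j(w)$ costs time $A^{O(L)}\cdot\mathrm{poly}$. All these tables are therefore computed in time $A^{O(L)}\cdot\mathrm{poly}$.

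In block $j$, let $\pi^t$ run the policy of Lemma 6(b) for $g_{w_{j-1}}$. It loses at most $\iota+2(2\iota+3H\iota)\le11H\iota$ per block. Hence $\widetilde J(\pi^t)\le\min_\pi\widetilde J(\pi)+\epsilon_1$.

### 6.4 Step 4: Sum over the Rounds

By (8), Step 3 and $J^\circ\le J$, we have $J^\circ(\pi^t)\le\min_\pi J(\pi)+3\epsilon_1$.

The gap $J(\pi^t)-J^\circ(\pi^t)$ is at most the mass lost by $P^\circ$. By (3) and $t\le T$, a block that starts at a $t$-covered history loses mass at most $\sqrt{d\lambda}=\epsilon_1/H$. By Lemma 1(a), the expected number of blocks that start uncovered, averaged over $t$, is at most $\epsilon_1$. Therefore
$$\frac1T\sum_{t=1}^TJ(\pi^t)\le\min_\pi J(\pi)+5\epsilon_1,$$
which says that $V^{\hat\pi}\ge V^*-\epsilon$. There are $O(TH)$ calls to the subroutines, and we divide the failure probability among them. This proves Theorem 2. ∎

## 7 Examples

### 7.1 Systems with Short Memory

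The next lemma is an analogue, without latent states, of the belief contraction of Golowich et al. (2022a). It is proved in Appendix B.

**Lemma 7.** *Suppose Assumption 1 holds with tests that only observe $o_h$. Then for every $\zeta\in(0,1)$ the system has $(L,\zeta)$-memory with $L=O(\Lambda^2\log(2/\zeta))$.*

**Corollary 1.** *For systems of rank at most $d$, Theorem 2 applies with the following parameters.*

| System | $\Lambda$ | $L$ | Time outside the oracle, up to $\mathrm{poly}$ |
|---|---|---|---|
| $\alpha$-regular PSR | $\lvert\mathcal U_A\rvert/\alpha$ | $H$ | $A^{O(H)}$ |
| $m$-step $\alpha$-revealing POMDP | $A^{m-1}/\alpha$ | $H$ | $A^{O(H)}$ |
| $\alpha$-regular PSR with core tests $\mathcal O$ | $1/\alpha$ | $O(\alpha^{-2}\log\frac{2dH}\epsilon)$ | $(2dH/\epsilon)^{O(\alpha^{-2}\log A)}$ |
| one-step $\alpha$-revealing POMDP | $1/\alpha$ | $O(\alpha^{-2}\log\frac{2dH}\epsilon)$ | $(2dH/\epsilon)^{O(\alpha^{-2}\log A)}$ |
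| $m$-step decodable POMDP | $A^{m-1}$ | $m$ | $A^{O(m)}$ |
| low-rank MDP | $1$ | $1$ | $1$ |

The definitions and verifications are in Appendix C.

**Comparison with Golowich et al. (2022a,b).** Their tabular learner needs no oracle, but uses $(|\mathcal O|A)^{O(L)}$ time and episodes for their window length $L$. Given the oracle, our bounds involve $\mathcal O$ only through $\log|\mathcal O|$, and our episode bound does not depend on $L$. They also show that, under the Exponential Time Hypothesis, even planning in a known observable POMDP needs quasi-polynomial time when $A$ is unrestricted.

### 7.2 Classes of Encoders

Let $\Phi$ be a known finite class of maps $\phi:[H]\times\mathcal O\times\mathcal A\to\mathbb R^r$. Suppose that for some $\phi\in\Phi$ and every $h$,
$$\mathbb P(o_1,a_1,\dots,o_h,a_h)=\Big(\prod_{l\le h}\nu_l(o_l)\Big)\,v_h^\top G_h\cdots G_1x_0,\qquad G_l=\sum_{j\le r}\phi_j(l,o_l,a_l)\,W_{l,a_l,j}.\tag{9}$$
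The vectors $v_h,x_0\in\mathbb R^d$ and matrices $W_{l,a,j}\in\mathbb R^{d\times d}$ are unknown. The functions $\nu_l\ge0$ are unknown and unrestricted.

**Corollary 2.** *Under Assumption 1 and (9), an $\epsilon$-optimal policy can be learned with probability $1-\delta$ from a number of episodes polynomial in*
$$d,\ r,\ \Lambda,\ A,\ H,\ 1/\epsilon,\ \log|\Phi|,\ \log|\mathcal O|,\ \log(1/\delta).$$

The proof, in Appendix C, implements the oracle by least squares. We do not claim that this least-squares problem is computationally easy.

Every POMDP with $S$ states satisfies (9) with $d=r=S$. Write its emissions as $\mathbb O_h(o\mid s)=\nu_h(o)\phi_s(h,o)$, where $\phi(h,o)$ is the posterior of the state under a uniform prior. So it suffices that $\Phi$ contain this *soft decoder*. Block MDPs are the case where it is one-hot.

**Comparison with likelihood methods.** A realizable model class for (9) must also cover the functions $\nu_l$. Its log bracket number then grows at least linearly with $|\mathcal O|$, already for $S=1$.

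Conversely, any estimator of the episode law under a fixed policy implements our oracle. If it has $\ell_1$ error $\varepsilon$, then the induced law of labelled examples has error at most $3\varepsilon/2$. Its Bayes classifier has mean absolute error at most $3\varepsilon/2$. Applied to maximum likelihood, this recovers polynomial sample complexity under the assumptions of Zhan et al. (2022), with larger exponents.

## 8 Conclusion

Classifying pairs of histories and short futures is enough to explore and control every regular PSR. Low rank and regularity are needed only of the environment, and the trained predictor need not share them.

Our polynomials have large degree, and we have not tried to match the rates of likelihood methods. The tests must be known, and the running time is polynomial only when $A^L$ is. Finding the best dependence on $\epsilon$ achievable with a black-box classifier remains open.

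## Appendix A: Proof of Lemma 6

**A finite simulator.** For $g\in\mathcal G$, the optimal values satisfy $W=g$ on complete trajectories and
$$W(\tau)=\frac{\mathbb E_{o\sim b_h}[k(\tau,o)\max_aW(\tau,o,a)]}{\mathbb E_{o\sim b_h}k(\tau,o)} .$$
Replace each $b_h$ by the empirical law of its $p$ samples, and let $W'$ solve the resulting recursion. This defines a simulator that can start from any history.

The functions $W$ are fixed before the samples are drawn. Apply Hoeffding's inequality to the numerator and denominator above, with a union bound over $g$ and all histories. Each ratio is then accurate to $\iota/(8\ell^2)$. Backward induction gives $\|W'-W\|_\infty\le\iota/(8\ell)$.

**Estimating $W'$.** Put $\widehat W_{-1}=0$. For $n\ge0$, put $\widehat W_n=g$ on complete trajectories. At other histories, let $\widehat W_n(\tau)$ be the sum over $j=0,\dots,n$ of the average of $16^{n-j}$ independent copies of
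$$\max_a\widehat W_j(\tau,o,a)-\max_a\widehat W_{j-1}(\tau,o,a).$$
In each copy, $o$ is drawn from the simulator and shared by the two terms.

Suppose that one step later, $\widehat W_j$ has root mean square error at most $C2^{-j}$ for all $j\ge-1$, with $C\ge1$. Each maximum then has error at most $\sqrt A\,C2^{-j}$. The expectations telescope, so the bias of $\widehat W_n(\tau)$ is at most $\sqrt A\,C2^{-n}$. Its standard deviation is at most
$$\sum_{j\le n}4^{-(n-j)}\cdot3\sqrt A\,C2^{-j}\le6\sqrt A\,C2^{-n}.$$
Over $\ell$ steps, the error is therefore at most $(7\sqrt A)^\ell2^{-n}$.

Similarly, suppose that one step later $\widehat W_j$ uses at most $C'32^j$ trajectories. Then $\widehat W_n(\tau)$ uses at most $\sum_{j\le n}16^{n-j}\cdot2AC'32^j\le4AC'32^n$. The total is at most $(4A)^\ell32^n$.

Choose $2^n$ of order $(7\sqrt A)^\ell\ell/\iota$, and take the median of $O(\log(1/\delta'))$ independent runs. This estimates $W$ to within $\iota/(4\ell)$ with probability $1-\delta'$. The sampled trajectories do not depend on $g$.

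For (a), start from the empty history, take $\delta'=\delta/(2|\mathcal G|)$, and let $\Gamma$ list the trajectories used.

For (b), on seeing $(\tau,o)$, estimate $W(\tau,o,a)$ for each $a$ with fresh internal randomness and $\delta'=\iota/(2A\ell)$. Play a maximizer. The expected loss is at most $\iota/\ell$ per step. ∎

## Appendix B: Proof of Lemma 7

Fix $x,x'$ and $\pi$ as in Definition 3. Choose $x$ or $x'$ by a hidden fair coin, and run $\pi$ through both windows. Let $Z_t$ be the posterior probability of $x$ after $t$ steps, held constant after the end. Write $\mathbb E_t$ for conditional expectation and put $D_t=\mathbb E_t|Z_\infty-Z_t|$.

By Bayes' rule, $\mathbb E_t|Z_s-Z_t|$ equals $Z_t(1-Z_t)$ times the $\ell_1$ distance between the two conditional laws of the next $s-t$ steps. Assumption 1 thus gives
$$D_t\le\Lambda\,\mathbb E_t|Z_{t+1}-Z_t|.\tag{10}$$
The same identity, with $\frac{ab}{2(a+b)}\ge\frac14\min\{a,b\}$, bounds the sum in Definition 3 by $4\,\mathbb ED_L$. Since $Z$ is a martingale, stopping times $\sigma\le\sigma'$ satisfy
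$$\mathbb E_\sigma D_{\sigma'}\le D_\sigma+\mathbb E_\sigma|Z_{\sigma'}-Z_\sigma|\le2D_\sigma.\tag{11}$$

Let $n=\lceil2^{22}\Lambda^2\rceil$. Let $\sigma$ be the first time with $D_t\le D_0/16$, capped at $n$. We claim that
$$\mathbb E\sqrt{D_\sigma}\le\tfrac12\sqrt{D_0}.\tag{12}$$

Assume $D_0>0$ and put $r=64D_0$. By Doob's inequality, $\sup_t|Z_t-Z_0|>r$ has probability at most $1/64$. Call a time $t$ *active* if $|Z_t-Z_0|\le r$ and $D_t>D_0/16$.

Let $\varphi_r$ be the even convex function with $\varphi_r(0)=0$ and $\varphi_r''=\mathbf 1_{[-r,r]}$. At an active time, the submartingale $\varphi_{2r}(Z_t-Z_0)$ has expected increment at least
$$\mathbb E_t\varphi_r(Z_{t+1}-Z_t)\ge\varphi_r\Big(\frac{D_0}{16\Lambda}\Big)=\frac{D_0^2}{512\Lambda^2},$$
by Jensen's inequality and (10). Its final expectation is at most $2rD_0=128D_0^2$. So the expected number of active times is at most $2^{16}\Lambda^2$, and the times $0,\dots,n-1$ are all active with probability at most $1/64$.

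Hence $D_\sigma>D_0/16$ has probability at most $1/32$. The Cauchy–Schwarz inequality and (11) give
$$\mathbb E\sqrt{D_\sigma}\le\sqrt{D_0/16}+\sqrt{2D_0/32},$$
which is (12).

Apply (12) conditionally $j$ times. This gives a stopping time $\sigma_j\le jn$ with $\mathbb ED_{\sigma_j}\le\mathbb E\sqrt{D_{\sigma_j}}\le2^{-j}$. For $L=jn$, (11) yields $4\,\mathbb ED_L\le8\cdot2^{-j}$. Take $j=\lceil\log_2(8/\zeta)\rceil$. ∎

## Appendix C: Proofs for Section 7

### C.1 Proof of Corollary 1

We may assume $\alpha\le1$.

**Regular PSRs.** In Zhan et al. (2022), the predictions of the core tests determine all other predictions linearly. Regularity says that the matrix $\mathbf K$ of core-test predictions at a basis of histories satisfies $\|\mathbf K^\dagger\|_{1\to1}\le1/\alpha$.

Let the test play a uniformly random core action sequence. For any $x$, the vector $\mathbf q$ of its core-test predictions satisfies $\|\mathbf q\|_1\le|\mathcal U_A|\,\|x\|_{(h)}$. Moreover, $x$ is the combination of the basis histories with coefficients $\mathbf K^\dagger\mathbf q$. Its future therefore has $\ell_1$ norm at most $\|\mathbf q\|_1/\alpha$ under any policy. If the core tests are the single observations, then $|\mathcal U_A|=1$ and Lemma 7 applies.

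For the POMDPs below, the test plays $m-1$ uniform actions. If the episode ends sooner, the test covers the whole future, and importance weighting gives the constant $A^{m-1}$.

**Revealing POMDPs.** Here the $m$-step emission matrix satisfies $\|\mathbb O_{h,m}\mathbf b\|_1\ge\alpha\|\mathbf b\|_1$ for every signed vector $\mathbf b$ on the latent states. Each $x$ corresponds to such a vector. Its future has $\ell_1$ norm at most $\|\mathbf b\|_1\le A^{m-1}\|x\|_{(h)}/\alpha$. For $m=1$, Lemma 7 applies.

**Decodable POMDPs.** A possible window $w$ of $m$ steps determines the latent state at its last step. Hence $\mathbb P(w,w'\mid x)=\mathbb P(w\mid x)P'(w'\mid w)$ for a kernel $P'$ that does not depend on $x$. Summing over $w'$ gives $\Lambda=A^{m-1}$, and the same identity gives $(m,0)$-memory. A low-rank MDP is the case $m=1$, and its PSR rank is at most its transition rank. ∎

### C.2 Proof of Corollary 2

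A restart also has the form (9), with one more coordinate for the waiting state and one more feature for the blank observation. So it suffices to build an oracle for systems of this form.

Consider a contrastive problem at step $h$. View $y$ as a continuation that ends at some step $h'$, appending an arbitrary final action. Let $G(\tau)$ and $G(y)$ be the corresponding products of the matrices $G_l$. The factors $\nu_l$ and the action probabilities of the test cancel in the ratio:
$$\frac{f^*}{1-f^*}=\frac{v_{h'}^\top G(y)G(\tau)x_0}{\big(v_{h-1}^\top G(\tau)x_0\big)\big(v_{h'}^\top G(y)\bar x\big)},\qquad\bar x=\mathbb E\,\frac{G(\tau)x_0}{v_{h-1}^\top G(\tau)x_0}.$$
For $h=1$ the ratio is one.

For each $\phi$, let all the vectors and matrices in this formula vary freely. Clip the resulting $f$ to $[0,1]$, and set it to zero where it is undefined. This class has $P=O(HArd^2)$ real parameters. Its subgraphs are described by $O(H)$ polynomial inequalities of degree $O(H)$.

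Goldberg and Jerrum (1995) show that a family with $P$ parameters, defined by a Boolean combination of $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2P\log_2(8eDs)$. Each of our classes therefore has pseudo-dimension $O(P\log(2H))$.

Their union over $\Phi$ contains $f^*$. By uniform convergence, least squares over this union attains $\mathbb E(f-f^*)^2\le\varepsilon^2$ from a number of examples polynomial in $P,\log|\Phi|,1/\varepsilon$ and $\log(1/\delta)$. This is a classification oracle, and Theorem 2 with $L=H$ completes the proof. ∎
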